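\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Bias}{\mathrm{Bias}}

\title{Proper Calibration in Multiclass Online Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster is properly calibrated if every decision maker who best responds to its forecasts incurs about the total loss that those forecasts announced. With two outcomes, error $\tilde O(\sqrt T)$ is attainable in $T$ rounds. With $K$ outcomes, the known guarantees come from full calibration, and their exponent tends to one as $K$ grows. We show that this curse of dimensionality is absent when the error is averaged over the forecaster's randomization. Building on the windowed analysis of gradient descent by Aydore, Dicker and Foster, we prove that a perturbed moving average has error at most $4K^{1/3}T^{2/3}$ for all bounded proper losses. We prove a matching lower bound once $K$ is at least of order $\log\log T$. For each fixed $K$ our lower bound has exponent $(2^{K-1}-1)/(3\cdot 2^{K-2}-1)$, so the binary rate already fails for three outcomes. We also show that the minimax regret for an unknown loss against $S\geq 1$ switches is $\Theta((KS)^{1/3}T^{2/3})$ once $K$ is at least of order $\log T$.
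\end{abstract}

\section{Introduction}

A probabilistic forecast usually has many users, whose losses the forecaster does not know. Each user picks the action that is best under the forecast and reads off what that action is expected to cost. A basic requirement is that these announced costs add up to the costs actually paid. This requirement is known as decision outcome indistinguishability \cite{gopalan}. When it is imposed for all bounded losses, it is called \emph{proper calibration} \cite{okk}.

Calibration in the classical sense \cite{fostervohra} implies proper calibration, but it is expensive when there are many outcomes. With $K$ outcomes, the standard algorithms need about $\epsilon^{-(K+1)}$ rounds to reach average error $\epsilon$. More recent algorithms need a number of rounds that is polynomial in $K$ for each fixed $\epsilon$ \cite{peng,fgms,harmonic}, and no algorithm is polynomial in both $K$ and $1/\epsilon$ \cite{peng}. One can avoid this cost by restricting the users to a given list, or by bounding their number of actions \cite{zhao,noarov,rothshi}.

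Okoroafor, Kleinberg and Kim \cite{okk} showed that with two outcomes no such restriction is needed: proper calibration is attainable with cumulative error $\tilde O(\sqrt T)$. Hu, Tian and Yang \cite{hty} observed that the tools behind this result fail for $K>2$, and their multiclass algorithm goes through full calibration, at the rate $T^{K/(K+1)}$. Multiclass proper calibration also appears in recent work on the sample complexity of omniprediction \cite{batch}. To our knowledge, it has been open whether the online rate $\sqrt T$ survives for $K\geq 3$, and even whether any horizon polynomial in $K$ and $1/\epsilon$ suffices.

A related question concerns regret. A single forecaster can give every user regret $O(\sqrt{KT})$ against the best fixed action, and in the worst case this cannot be improved even if the loss is known \cite{ucal,luo}. Guarantees against changing actions are available for given collections of users \cite{noarov,blr}. We know of no earlier result on whether an unknown loss is still free against changing actions.

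Our starting point is an observation of Aydore, Dicker and Foster \cite{adf}. They showed that online gradient descent is calibrated on every time window against all projected shifts of its iterates, because the relevant sum telescopes. The algorithm never has to learn which shift will be tested. We use the same mechanism to pass the test of every decision maker. Our results are the following.
\begin{itemize}
\item The minimax proper calibration error is $\Theta(K^{1/3}T^{2/3})$ whenever $\max\{4,2\log_2\log_2T\}\leq K\leq T$. The upper bound holds for every $K$ and takes $O(K)$ time per round.
\item For each fixed $K$, the exponent of $T$ lies between $(2^{K-1}-1)/(3\cdot2^{K-2}-1)$ and $2/3$. In particular, it is at least $3/5$ for three outcomes.
\item The minimax regret for an unknown loss against $S\geq1$ switches is $\Theta((KS)^{1/3}T^{2/3})$ whenever $32\ln T+4\leq K\leq T/S$. With four outcomes and one switch it is already $\Omega(T^{4/7})$.
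\end{itemize}
As in the optimal multiclass regret bound of \cite{luo}, errors are averaged over the forecaster's randomization. The lower bounds therefore also hold when the loss is chosen after the random draws are seen, which is the convention of \cite{okk}. Under that convention, our upper bound covers all users with up to $(T/K)^{1/3}/\log T$ actions, but we do not prove it for all users.

\section{Setting}

Let $\cP$ be a compact convex set of affine dimension $d\geq1$. In each round $t\in\{1,\dots,T\}$, the forecaster draws a forecast $p_t\in\cP$. The adversary picks an outcome $y_t\in\cP$, knowing the past but not the current draw. We write $\E_t$ for the expectation over this draw, given the past and $y_t$. A \emph{window} is a set $I$ of consecutive rounds. In the case of \emph{$K$ outcomes}, $\cP$ is the probability simplex in $\mathbb R^K$, $d=K-1$, and each $y_t$ is one of the vertices $e_1,\dots,e_K$.

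A \emph{proper loss} is a measurable function $\ell:\cP\times\cP\to[0,1]$ that is affine in its second argument and satisfies $\ell(p,p)\leq\ell(p',p)$ for all $p,p'$. Its \emph{Bayes risk} is the concave function $H(p)=\ell(p,p)$. We write $\cL$ for the set of all proper losses. A user with any decision problem defines a proper loss by best responding to $p$, with any fixed rule for ties. Such a loss is in general neither convex nor continuous in $p$.

\subsection{Regret and Calibration for an Unknown Loss}

The difference between the incurred and the announced loss on a window is
\begin{equation}
\Bias_\ell(I)\triangleq\sum_{t\in I}\big(\ell(p_t,y_t)-\ell(p_t,p_t)\big).
\end{equation}

\begin{defn}
(Proper calibration error) The proper calibration error of a forecaster is
\begin{equation}
PC(T)\triangleq\sup_{\ell\in\cL}\ \sup_{y_1,\dots,y_T}\big|\E\,\Bias_\ell(\{1,\dots,T\})\big|.
\end{equation}
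\end{defn}

This definition fixes the outcomes in advance and takes the expectation inside the absolute value. We prove our lower bounds for this weak form. Theorem \ref{thm:upper} gives upper bounds in stronger forms, against adaptive adversaries.

\begin{defn}
(Tracking regret) The regret of a forecaster against $S$ switches is
\begin{equation}
TR_S(T)\triangleq\sup_{\ell\in\cL}\ \sup_{y_1,\dots,y_T}\ \sup_{c_1,\dots,c_T}\E\sum_{t=1}^T\big(\ell(p_t,y_t)-\ell(c_t,y_t)\big),
\end{equation}
where $c_t\in\cP$ and $c_{t+1}\neq c_t$ for at most $S$ values of $t$.
\end{defn}

The case $S=0$ is the pseudo U-calibration error of \cite{ucal,luo}. The two definitions are connected through windows. For $c\in\cP$, the loss $\ell_c(p,y)\triangleq\ell(c,y)$ is proper, and $\ell(p_t,p_t)\leq\ell(c,p_t)$ gives
\begin{equation}
\sum_{t\in I}\big(\ell(p_t,y_t)-\ell(c,y_t)\big)\leq\Bias_\ell(I)-\Bias_{\ell_c}(I).
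\label{eq:regret}
\end{equation}

\subsection{Proposed Forecaster}

Gradient descent on $f_t(x)=\frac12\|x-y_t\|^2$ with learning rate $1/w$ satisfies $y_t-x_t=w(x_{t+1}-x_t)$. Hence the residuals telescope on every window when they are tested against a fixed direction $u$. Aydore, Dicker and Foster \cite{adf} showed that, up to a small error per step, telescoping persists for the position-dependent direction $\mathrm{proj}_{\cP}(x+u)-x$. That direction is the gradient of the concave function
\[
x\mapsto\langle u,x\rangle-\tfrac12\,\mathrm{dist}(x+u,\cP)^2 .
\]
The direction tested by a user has the same form, because the linear part of $\ell(p,\cdot)$ is a supergradient of $H$ at $p$. It can jump, however, and an adversary can make $x_t$ cross a jump over and over. We handle this by adding a random shift.

\begin{defn}
(Proposed forecaster) Fix a real number $w\geq d$ and $x_1\in\cP$, and let $\gamma=\sqrt{d/w}$. In round $t$, draw a fresh $u_t$ uniformly from $\cP$, and forecast and update by
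\begin{equation}
p_t=(1-\gamma)x_t+\gamma u_t,\qquad x_{t+1}=x_t+\frac1w(y_t-x_t).
\end{equation}
\end{defn}

Several ingredients have earlier sources. The moving average $x_t$ is the tracking forecast of Mannor, Shamma and Arslan \cite{msa}, who proved it weakly calibrated for two outcomes. Guarantees for gradient descent against constant, proximal and smooth gradient fields were developed in \cite{geq,cai24,ahunbay,cai25,exact}. Announced and realized payoffs were compared for fictitious play in \cite{mss}. The stability of the random shift is argued as for follow-the-perturbed-leader \cite{kv}. Our contributions are the guarantee for all proper losses in every dimension and the lower bounds that show its rate to be optimal.

\section{Bound Analysis}

We treat three scenarios: (i) proper calibration with many outcomes, (ii) proper calibration with a fixed number of outcomes, and (iii) regret against switching actions. They rest on the following three theorems, which are proved in Section \ref{sec:appendix}.

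\begin{thm}
\label{thm:upper}
Against any adversary, the proposed forecaster has the following properties.
\begin{enumerate}
\item[(a)] On every run, for all $\ell\in\cL$ and all windows $I$,
\[
\Big|\sum_{t\in I}\E_t\big[\ell(p_t,y_t)-\ell(p_t,p_t)\big]\Big|\leq w+3|I|\sqrt{d/w}.
\]
\item[(b)] Let $\cL'\subseteq\cL$. Suppose that there are $N$ proper losses such that the Bayes risk of each $\ell\in\cL'$ is uniformly within $1/(wT)$ of the Bayes risk of one of them. Then with probability at least $1-\delta$, for all $\ell\in\cL'$ and all windows $I$,
\[
|\Bias_\ell(I)|\leq w+3|I|\sqrt{d/w}+2+\sqrt{2|I|\ln(2NT^2/\delta)}.
\]
\end{enumerate}
\end{thm}

Both lower bounds use $m$ blocks of $B$ rounds. In each block, the probabilities of $h$ outcomes encode an \emph{address}, and $2k$ further outcomes carry small hidden biases. A good forecaster has to follow the address. A loss can then read the address from the forecast and test the hidden biases of that block, which cannot be learned in $B$ rounds. In each bound below, the first term is the cost of following the address and the second is the cost of ignoring it.

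\begin{thm}
\label{thm:lower}
Let $h\geq0$ and $B\geq k\geq1$ be integers, and let $m,M\in\{1,2,4,\dots\}$. Suppose that $h+2k\leq K$, $mB\leq T$ and $m\leq M^{2^h-1}$. Then every forecaster for $K$ outcomes has
\[
PC(T)\geq2^{-17}\min\big\{m\sqrt{kB},\ B/M\big\}.
\]
\end{thm}

\begin{thm}
\label{thm:track}
Let $h,k,B,m,S$ be positive integers such that $B\geq k$, $h+2k\leq K$, $mB\leq T$ and $S$ divides $m$. Let $M\geq1$ and $Q=\{x\in\mathbb R^h_{\geq0}:\|x\|_1\leq1\}$. Suppose that there are points $\pi^1,\dots,\pi^m\in\frac12Q$ and affine functions $\psi_1,\dots,\psi_m:Q\to[-1,1]$ with $\psi_a(\pi^a)=0$ and $\psi_b(\pi^a)\geq1/M$ for all $b\neq a$. Then every forecaster for $K$ outcomes has
\[
TR_S(T)\geq2^{-12}\min\big\{m\sqrt{kB},\ SB/M\big\}.
\]
\end{thm}

\subsection{Scenario 1: proper calibration with $K\geq2\log_2\log_2T$}

For $T\geq d$, take $w=d^{1/3}T^{2/3}$ in Theorem \ref{thm:upper}(a). For every $\cP$ this gives
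\begin{equation}
PC(T)\leq4d^{1/3}T^{2/3}.
\label{eq:pcupper}
\end{equation}
With $K$ outcomes, $64K/\epsilon^3$ rounds therefore suffice for average error $\epsilon$.

Theorem \ref{thm:upper}(b) gives the same order for the realized forecasts. With $N=1$, it does so for any single loss. For all users with at most $L$ actions, round the $LK$ entries of the loss table to multiples of $1/\lceil wT\rceil$. This gives $N\leq(wT+2)^{LK}$. So with probability $1-1/T$, the bound $O(K^{1/3}T^{2/3})$ holds for all users with $L\leq(T/K)^{1/3}/\log T$ at once.

For the lower bound, let $h+2k\leq K$ and $k\leq T$, and put $\rho=(T/k)^{1/(3\cdot2^h-1)}$. Let $M$ be the least power of two with $M\geq\rho$, let $m$ be the greatest power of two with $m\leq\rho^{2^h-1}$, and let $B=k\lfloor\rho^{2^{h+1}}\rfloor$. Then $mB\leq T$ and $m\leq M^{2^h-1}$. Both $m\sqrt{kB}$ and $B/M$ are at least $\frac14k\rho^{2^{h+1}-1}$. By Theorem \ref{thm:lower}, every forecaster has
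\begin{equation}
PC(T)\geq2^{-19}\,k\Big(\frac Tk\Big)^{\alpha_h},\qquad
\alpha_h\triangleq\frac{2^{h+1}-1}{3\cdot2^h-1}=\frac23-\frac1{9\cdot2^h-3}.
\label{eq:pclower}
\end{equation}

Now suppose that $\max\{4,2\log_2\log_2T\}\leq K\leq T$. Take $k=\lfloor K/4\rfloor\geq K/7$ and $h=K-2k\geq K/2$. Then $2^h\geq\log_2T$, so $(T/k)^{\alpha_h}\geq2^{-1/6}(T/k)^{2/3}$. Together with \eqref{eq:pcupper}, this gives
\begin{equation}
\inf_{\text{forecasters}}PC(T)=\Theta\big(K^{1/3}T^{2/3}\big)
\end{equation}
with universal constants.

\subsection{Scenario 2: proper calibration with constant $K$}

Take $k=1$ and $h=K-2$ in \eqref{eq:pclower}. For all $2\leq K\leq T$ we obtain
\begin{equation}
2^{-19}\,T^{\frac{2^{K-1}-1}{3\cdot2^{K-2}-1}}\ \leq\ \inf_{\text{forecasters}}PC(T)\ \leq\ 4K^{1/3}T^{2/3}.
\label{eq:fixed}
\end{equation}
For $K=2,3,4,5$, the lower exponents are $1/2$, $3/5$, $7/11$ and $15/23$. The first agrees with the binary upper bound of \cite{okk}, and the second shows that this bound cannot extend to three outcomes. The gap between the two exponents in \eqref{eq:fixed} is less than $2^{-K}$. The upper exponent improves on the exponent $K/(K+1)$ from full calibration for every $K\geq3$.

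\subsection{Scenario 3: regret against $S\geq1$ switches}

A comparator with $S$ switches is constant on each of at most $S+1$ windows. Apply \eqref{eq:regret} and Theorem \ref{thm:upper}(a) on each of them, with $w=d^{1/3}(T/(S+1))^{2/3}$. This yields
\begin{equation}
TR_S(T)\leq2(S+1)w+6T\sqrt{d/w}=8\big(d(S+1)\big)^{1/3}T^{2/3}.
\end{equation}
If this $w$ is less than $d$, the right side exceeds $T$ and the bound is trivial. Restarting the forecaster of \cite{luo} at regular times gives the same order, so the new part of this scenario is the lower bound.

Suppose that $32\ln T+4\leq K\leq T/S$, and set
\[
k=\lfloor K/4\rfloor,\qquad J=\big\lfloor(T/(kS))^{1/3}\big\rfloor,\qquad B=kJ^2,\qquad m=SJ.
\]
Then $mB\leq T$ and $m\leq T\leq e^{k/8}$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. We can therefore greedily choose $m$ words with pairwise distances at least $k/4$. Use $h=2k$ address outcomes, indexed by $\{1,\dots,k\}\times\{0,1\}$. For a word $a$, let $\pi^a$ put mass $1/(2k)$ on each pair $(i,a_i)$, and let $\psi_a(x)=\sum_ix_{(i,1-a_i)}$. Theorem \ref{thm:track} applies with $M=8$ and gives $TR_S(T)\geq2^{-15}kSJ^2$. Hence
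\begin{equation}
\inf_{\text{forecasters}}TR_S(T)=\Theta\big((KS)^{1/3}T^{2/3}\big).
\end{equation}
For a known loss, the regret is $\tilde O(\sqrt{KST})$, by running the forecaster of \cite{luo} inside the meta-algorithm of \cite{daniely}. So an unknown loss costs nothing against a fixed action, but it costs a polynomial factor against a single switch.

A polynomial gap already appears when $K\geq 4$. Take $h=2$, $k=S=1$, $m=\lfloor T^{1/7}\rfloor$ and $B=m^6$. For $a,b\in\{1,\dots,m\}$, let
\[
\pi^a=\Big(\frac a{4m},\frac{a^2}{4m^2}\Big),\qquad
\psi_b(x)=\frac18\Big(4x_2-\frac{8b}mx_1+\frac{b^2}{m^2}\Big).
\]
Then $|\psi_b|\leq1$ on $Q$ and $\psi_b(\pi^a)=(a-b)^2/(8m^2)$. Theorem \ref{thm:track} with $M=8m^2$ gives
\begin{equation}
TR_1(T)\geq2^{-15}m^4=\Omega(T^{4/7}).
\end{equation}
In particular, with four or more outcomes, no forecaster has expected regret $\tilde O(\sqrt{|I|})$ on every window $I$ for every proper loss.

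\section{Conclusion}

Telescoping over windows lets one gradient descent sequence pass the calibration test of every decision maker, at a rate whose exponent does not depend on the number of outcomes. The rate $K^{1/3}T^{2/3}$ is optimal once $K$ is of order $\log\log T$. The same forecaster has optimal tracking regret for an unknown loss once $K$ is of order $\log T$. Two questions remain. For fixed $K\geq3$, we have determined the exponent only to within $2^{-K}$. We also do not know whether the rate $T^{2/3}$ is attainable when an arbitrary proper loss is chosen after the forecaster's random draws are seen.

\begin{thebibliography}{99}
\bibitem{adf} S.~Aydore, L.~Dicker and D.~Foster. A local regret in nonconvex online learning. arXiv:1811.05095, 2018.
\bibitem{ahunbay} M.~\c{S}. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. Preprint, 2024.
\bibitem{geq} A.~Angelopoulos, M.~Jordan and R.~Tibshirani. Gradient equilibrium in online learning: Theory and applications. Preprint, 2025.
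\bibitem{blr} Y.~Bechavod, J.~Lu and A.~Roth. Dynamic regret bounds for online omniprediction with long term constraints. Preprint, 2025.
\bibitem{cai24} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei and W.~Zheng. On tractable $\Phi$-equilibria in non-concave games. NeurIPS, 2024.
\bibitem{cai25} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei and W.~Zheng. Proximal regret and proximal correlated equilibria. Preprint, 2025.
\bibitem{daniely} A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
\bibitem{fgms} M.~Fishelson, N.~Golowich, M.~Mohri and J.~Schneider. High-dimensional calibration from swap regret. NeurIPS, 2025.
\bibitem{harmonic} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
\bibitem{fostervohra} D.~Foster and R.~Vohra. Asymptotic calibration. \emph{Biometrika}, 85:379--390, 1998.
\bibitem{gopalan} P.~Gopalan, L.~Hu, M.~Kim, O.~Reingold and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
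\bibitem{hty} L.~Hu, K.~Tian and C.~Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.
\bibitem{ucal} R.~Kleinberg, R.~Paes Leme, J.~Schneider and Y.~Teng. U-calibration: Forecasting for an unknown agent. COLT, 2023.
\bibitem{luo} H.~Luo, S.~Senapati and V.~Sharan. Optimal multiclass U-calibration error and beyond. arXiv:2405.19374, 2024.
\bibitem{msa} S.~Mannor, J.~Shamma and G.~Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. \emph{Machine Learning}, 67, 2007.
\bibitem{mss} D.~Monderer, D.~Samet and A.~Sela. Belief affirming in learning processes. \emph{Journal of Economic Theory}, 73, 1997.
\bibitem{noarov} G.~Noarov, R.~Ramalingam, A.~Roth and S.~Xie. High-dimensional prediction for sequential decision making. ICML, 2025.
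\bibitem{okk} P.~Okoroafor, R.~Kleinberg and M.~Kim. Near-optimal algorithms for omniprediction. FOCS, 2025.
\bibitem{peng} B.~Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.
\bibitem{batched} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44, 2016.
\bibitem{qv} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.
\bibitem{rothshi} A.~Roth and M.~Shi. Forecasting for swap regret for all downstream agents. EC, 2024.
\bibitem{exact} A.~Soleymani, G.~Farina and P.~Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.
\bibitem{zhao} S.~Zhao, M.~Kim, R.~Sahoo, T.~Ma and S.~Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. NeurIPS, 2021.
\bibitem{batch} The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
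\end{thebibliography}

\section{Appendix}
\label{sec:appendix}

Fix a proper loss $\ell$ with Bayes risk $H$. For $u$ uniform on $\cP$, let
\[
\Phi(x)\triangleq\E\,H\big((1-\gamma)x+\gamma u\big)\in[0,1],\qquad v_t\triangleq\frac{1-\gamma}w(y_t-x_t).
\]
Note that $p_t+v_t=(1-\gamma)x_{t+1}+\gamma u_t\in\cP$. For $p\in\cP$ define
\[
F^-_t(p)\triangleq w\big(H(p+v_t)-H(p)\big)\ \text{ if }p+v_t\in\cP,\qquad
F^+_t(p)\triangleq\begin{cases}w\big(H(p)-H(p-v_t)\big)&\text{if }p-v_t\in\cP,\\1&\text{otherwise.}\end{cases}
\]

\begin{lemma}
\label{lem:step}
The functions $F_t^\pm$ take values in $[-1,1]$, and
\begin{gather}
F^-_t(p_t)-\gamma\ \leq\ \ell(p_t,y_t)-\ell(p_t,p_t)\ \leq\ F^+_t(p_t)+\gamma,\label{eq:bracket}\\
\E_tF^-_t(p_t)=w\big(\Phi(x_{t+1})-\Phi(x_t)\big),\qquad\E_tF^+_t(p_t)\leq\E_tF^-_t(p_t)+2\gamma.\label{eq:means}
\end{gather}
\end{lemma}

\begin{proof}
Let $F(p)=(1-\gamma)(\ell(p,y_t)-\ell(p,x_t))\in[-1,1]$, and suppose that $p$ and $p+v_t$ lie in $\cP$. Since $\ell$ is affine in its second argument, $\ell(p',p+v_t)-\ell(p',p)=F(p')/w$ for every $p'$. Properness then gives
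\begin{align*}
H(p+v_t)&\leq\ell(p,p+v_t)=H(p)+F(p)/w,\\
H(p)&\leq\ell(p+v_t,p)=H(p+v_t)-F(p+v_t)/w.
\end{align*}
Thus $F(p+v_t)\leq w(H(p+v_t)-H(p))\leq F(p)$. This shows that $|F^\pm_t|\leq1$ and $F^-_t\leq F\leq F^+_t$. Affinity also gives
\[
\ell(p_t,y_t)-\ell(p_t,p_t)=F(p_t)+\gamma\big(\ell(p_t,y_t)-\ell(p_t,u_t)\big),
\]
and \eqref{eq:bracket} follows.

The equality in \eqref{eq:means} follows from the definition of $\Phi$. For the inequality, note that $F^+_t(p_t+v_t)=F^-_t(p_t)$. It therefore suffices to show that the laws of $p_t$ and $p_t+v_t$ are within $\gamma$ in total variation. Adding $v_t$ to $p_t$ is the same as adding $\lambda(y_t-x_t)$ to $u_t$, where
\[
\lambda=\frac{1-\gamma}{\gamma w}\leq\frac1{\sqrt{dw}}\leq1.
\]
By convexity, both $\cP$ and $\cP+\lambda(y_t-x_t)$ contain the set $(1-\lambda)\cP+\lambda y_t$, whose relative volume is $(1-\lambda)^d$. The total variation distance is thus at most $1-(1-\lambda)^d\leq d\lambda\leq\gamma$.
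\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}:}
The terms $w(\Phi(x_{t+1})-\Phi(x_t))$ telescope over any window to a number in $[-w,w]$. By \eqref{eq:means},
\begin{equation}
\sum_{t\in I}\E_tF^-_t(p_t)\geq-w,\qquad\sum_{t\in I}\E_tF^+_t(p_t)\leq w+2\gamma|I|.
\label{eq:tele}
\end{equation}
Combining this with \eqref{eq:bracket} proves (a).

For (b), apply the Azuma--Hoeffding inequality to the upper tail of $\sum_{t\in I}F^+_t(p_t)$ and the lower tail of $\sum_{t\in I}F^-_t(p_t)$, for each of the $N$ losses and each window. There are at most $2NT^2$ such events, and the summands lie in $[-1,1]$. So with probability at least $1-\delta$, all the bounds \eqref{eq:tele} hold for the realized sums, up to an additive $\sqrt{2|I|\ln(2NT^2/\delta)}$. The functions $F^\pm_t$ depend on the loss only through $H$. They change by at most $2/T$ when $H$ changes uniformly by at most $1/(wT)$. Hence the same bounds hold for every $\ell\in\cL'$, with a further additive $2$. Now apply \eqref{eq:bracket}. \qed

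\medskip
From here on there are $K$ outcomes, and the forecaster is arbitrary. The next lemma shows that a guarantee for the whole horizon forces a guarantee on every window. Padding a sequence with a constant outcome is a device used in \cite{qv}.

\begin{lemma}
\label{lem:window}
Let $R=PC(T)$. For every fixed outcome sequence, every $\ell\in\cL$ and every window $I$, we have $|\E\,\Bias_\ell(I)|\leq6R$.
\end{lemma}

\begin{proof}
Fix $y_1,\dots,y_\tau$, and let $\beta=\E\sum_{t\leq\tau}(y_{t,1}-p_{t,1})$. The loss that equals the first coordinate of the outcome is proper. If the sequence is continued with $e_2$ in every round, the total expected bias of this loss is at most $\beta$. Hence $\beta\geq-R$. If it is continued with $e_1$ instead, then
\[
\E\sum_{t>\tau}(1-p_{t,1})\leq R-\beta\leq2R.
\]
Every $\ell\in\cL$ satisfies $|\ell(p,e_1)-\ell(p,p)|\leq1-\langle p,e_1\rangle$. Under the second continuation, the rounds after $\tau$ therefore contribute at most $2R$ in absolute value to the expected bias of $\ell$. So $|\E\,\Bias_\ell(\{1,\dots,\tau\})|\leq3R$, and this quantity does not depend on the continuation. A window is the difference of two initial segments.
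\end{proof}

We describe users by their gains. Take finitely many actions, whose gains $g$ are affine functions from the simplex to $[-V,V]$. Let $g^p$ be the gain function of the action chosen at $p$, which maximizes $g(p)$. Then
\begin{equation}
\ell(p,y)=\frac12-\frac{g^p(y)}{2V}
\label{eq:gain}
\end{equation}
is a proper loss.

Both lower bounds use the following random sequence. There are $m$ addresses $a$, listed in a fixed order, with vectors $\pi^a\in\mathbb R^h_{\geq0}$ satisfying $\|\pi^a\|_1\leq1/2$. Draw independent uniform sign vectors $\xi^a\in\{-1,1\}^k$, and put
\[
\omega=\frac14\sqrt{\frac kB}\leq\frac14,\qquad\theta=\frac\omega k,\qquad\mu_a=1-\|\pi^a\|_1\geq\frac12.
\]
The distribution $q^a$ equals $\pi^a$ on the first $h$ outcomes. On $2k$ further outcomes, labeled $(r,\pm)$ for $r=1,\dots,k$, it equals
\[
q^a_{(r,\pm)}=\frac{\mu_a\pm\omega\xi^a_r}{2k}.
\]
It is zero on the remaining outcomes. Define the linear map $z$ by $z_r(p)=p_{(r,+)}-p_{(r,-)}$. Then $z(q^a)=\theta\xi^a$, and $\|z(p)\|_1\leq1$ on the simplex.

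Let $a_t$ be the $j$th address during the $j$th block of $B$ rounds, and the last address for $t>mB$. Given $\xi$, the outcomes are independent with $y_t\sim q_t\triangleq q^{a_t}$. Guarantees that hold for each fixed loss, comparator and sequence also hold on average over $\xi$ and the outcomes, even if the loss and the comparator depend on $\xi$. Given $\xi$, the outcome $y_t$ is independent of $p_t$, so $y_t$ may be replaced by $q_t$ inside the expectation of a gain. The next lemma is a standard two-point testing argument.

\begin{lemma}
\label{lem:signs}
For $t\leq mB$, let $Z_t=\|z(p_t)-\theta\xi^{a_t}\|_1$. Then $\E Z_t\geq\omega/4$ and $\Pr(Z_t>\omega/8)\geq1/8$.
\end{lemma}

\begin{proof}
Let $a=a_t$, fix $r$, and condition on all signs other than $\xi^a_r$. The two possible values of $q^a$ have Kullback--Leibler divergence
\[
\frac\omega k\ln\frac{\mu_a+\omega}{\mu_a-\omega}\leq\frac{8\omega^2}k=\frac1{2B}.
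\]
Fewer than $B$ outcomes before round $t$ depend on $\xi^a_r$. By Pinsker's inequality, the two conditional laws of $p_t$ are within $1/2$ in total variation. Hence $\Pr(\xi^a_rz_r(p_t)\leq0)\geq1/4$.

Let $X\in[0,1]$ be the fraction of indices $r$ with $\xi^a_rz_r(p_t)\leq0$. Then $Z_t\geq\omega X$ and $\E X\geq1/4$. Since also $\E X\leq1/8+\Pr(X>1/8)$, both claims follow.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
Let $R=PC(T)$. By Lemma \ref{lem:window} and \eqref{eq:gain}, every user with gains in $[-V,V]$ satisfies
\begin{equation}
\Big|\E\sum_{t\in I}\big(g^{p_t}(p_t)-g^{p_t}(q_t)\big)\Big|\leq12VR\qquad\text{for every window }I.
\label{eq:opt}
\end{equation}

\emph{Step 1: the addresses.} The address is a counter with $h$ digits. A digit that stays constant for longer must be forecast more accurately, so it can take more values. Nested time scales also appear in the calibration lower bound of \cite{peng}, and doubly exponential schedules appear in batched bandits \cite{batched}.

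Set $m_0=1$. While $m_{i-1}<m$, set
\[
n_i=\min\big\{4M^{2^{i-1}},\ m/m_{i-1}\big\},\qquad m_i=n_im_{i-1}.
\]
All these numbers are powers of two. Before the last step we have $m_i=4^iM^{2^i-1}$. Since $m\leq M^{2^h-1}$, there are at most $h$ steps. By leaving some outcomes unused, we may assume that there are exactly $h$. For $1\leq i\leq h$,
\begin{equation}
n_i\leq4^{2-i}Mm_{i-1},\qquad\text{and hence}\qquad n_i^2\leq4^{2-i}Mm.
\label{eq:radix}
\end{equation}

The address set is $\mathcal A=\prod_{i=1}^h\{0,\dots,n_i-1\}$, listed in counting order with digit $1$ changing fastest. The first $mB$ rounds then split into $m/m_{i-1}$ windows on which digit $i$ is constant. Let
\[
\pi^a_i=\frac{a_i}{2^{i+1}n_i},\qquad s_i(p)=2^{i+1}n_i\langle p,e_i\rangle,\qquad D_t=\|s(p_t)-a_t\|_1.
\]
Then $\|\pi^a\|_1\leq1/2$ and $s(q^a)=a$.

\emph{Step 2: the forecaster follows the address.} Consider a window on which $q_{t,i}$ equals a constant $c$. The user with the two gains $y\mapsto\pm(\langle y,e_i\rangle-c)$ has $V=1$. On this window, $g^{p_t}(p_t)-g^{p_t}(q_t)=|p_{t,i}-q_{t,i}|$. Summing \eqref{eq:opt} over these windows and over $i$, and using \eqref{eq:radix}, we get
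\begin{equation}
\E\sum_{t=1}^{mB}D_t\leq\sum_{i=1}^h2^{i+1}n_i\cdot\frac m{m_{i-1}}\cdot12R\leq384\,MmR.
\label{eq:follow}
\end{equation}

\emph{Step 3: two users.} The first user has actions $b\in\mathcal A$, and the second has actions $(b,\sigma)\in\mathcal A\times\{-1,1\}^k$. Their gains are
\[
G_b(y)=5\omega\big(2\langle b,s(y)\rangle-\|b\|_2^2\big),\qquad
G_{b,\sigma}(y)=G_b(y)+\langle\sigma,z(y)-\theta\xi^b\rangle.
\]
By \eqref{eq:radix}, we have $0\leq2\langle b,s(y)\rangle\leq32Mm$ and $\|b\|_2^2\leq6Mm$. So both users have gains in $[-V,V]$ with $V=2+160\,\omega Mm$.

Fix a round $t\leq mB$, and write $a=a_t$, $s=s(p_t)$ and $z=z(p_t)$. Let $b'$ and $(\hat b,\sigma)$ be the actions chosen by the two users. Then $b'$ minimizes $\|b-s\|_2^2$ over $\mathcal A$, and it does so separately in each coordinate. For the second user, $\langle\sigma,z-\theta\xi^{\hat b}\rangle=\|z-\theta\xi^{\hat b}\|_1$, and $\hat b$ maximizes
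\[
-5\omega\|b-s\|_2^2+\|z-\theta\xi^b\|_1.
\]
The last term varies by at most $2\omega$ with $b$. Therefore
\begin{equation}
\|\hat b-s\|_2^2\leq\|b-s\|_2^2+2/5\qquad\text{for all }b\in\mathcal A.
\label{eq:near}
\end{equation}

This has two consequences. First, $j\mapsto(j-s_i)^2$ has second differences equal to $2$, and its minimum over $\{0,\dots,n_i-1\}$ is at $b'_i$. On this set it exceeds that minimum by at least $2$ when $|j-b'_i|\geq2$. So \eqref{eq:near} with $b=b'$ gives $\|\hat b-b'\|_\infty\leq1$. Second, if $D_t\leq1/4$, then every $b\neq a$ has $\|b-s\|_2^2\geq\|a-s\|_2^2+1/2$. So \eqref{eq:near} with $b=a$ gives $\mathbf 1[\hat b\neq a]\leq4D_t$.

Two uses of the triangle inequality give $\langle\sigma,z-\theta\xi^a\rangle\geq Z_t-4\omega\mathbf 1[\hat b\neq a]$. Hence
\begin{align}
\big(G_{\hat b,\sigma}(p_t)-G_{\hat b,\sigma}(q_t)\big)-\big(G_{b'}(p_t)-G_{b'}(q_t)\big)
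&=10\omega\langle\hat b-b',s-a\rangle+\langle\sigma,z-\theta\xi^a\rangle\nonumber\\
&\geq Z_t-26\,\omega D_t.
\label{eq:diff}
\end{align}

\emph{Step 4: summation.} Sum \eqref{eq:diff} over $t\leq mB$ and take expectations. The left side is at most $24VR$ by \eqref{eq:opt}. With Lemma \ref{lem:signs} and \eqref{eq:follow}, we obtain
\[
\frac{\omega mB}4\leq24VR+26\cdot384\,\omega MmR=48R+13824\,\omega MmR.
\]
One of the last two terms is at least $\omega mB/8$. Thus $R\geq m\sqrt{kB}/1536$ or $R\geq B/(110592M)$, and either inequality implies the theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:track}:}
Let $R=TR_S(T)$. Use the random sequence above with the addresses $1,\dots,m$ and the given vectors $\pi^a$. We apply $\psi_a$ to a point of the simplex through its first $h$ coordinates. By \eqref{eq:gain}, a user with gains in $[-V,V]$ has expected regret at most $2VR$, measured in gain, against any comparator with at most $S$ switches. Put $\varepsilon=1/(32M)$, and call a round $t\leq mB$ \emph{late} if $\psi_{a_t}(p_t)>\varepsilon$.

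\emph{Step 1: few rounds are late.} Split the addresses into $m/S$ groups of $S$ consecutive ones, and fix a group $\Gamma$. Modify the sequence by keeping the last address of $\Gamma$ until round $T$. This does not change the law of the forecasts up to the end of the blocks of $\Gamma$.

Consider the user with a null action of gain $0$ and, for each $b\in\Gamma$, an action of gain $\varepsilon-\psi_b(y)$. Here $V=2$. If $a\notin\Gamma$, the null action is the unique best action under $q^a$. If $a\in\Gamma$, action $a$ is best under $q^a$ by a margin of at least $\varepsilon$.

Take the comparator $c_t=q^1$ before the blocks of $\Gamma$, and $c_t=q_t$ from then on. It has at most $S$ switches, and it selects the best action under $q_t$ in every round. So every round contributes a nonnegative amount to the expected regret. In a late round of the blocks of $\Gamma$, action $a_t$ has negative gain at $p_t$ and is not chosen, which costs at least $\varepsilon$. The expected number of such rounds is therefore at most $4R/\varepsilon=128MR$. In particular, $R\geq0$. Summing over the groups, the original sequence satisfies
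\begin{equation}
\E\big[\text{number of late rounds}\big]\leq128\,MmR/S.
\label{eq:late}
\end{equation}

\emph{Step 2: the other rounds mislead a second user.} This user has a null action of gain $0$ and actions $(b,\sigma)\in\{1,\dots,m\}\times\{-1,1\}^k$ with gains
\[
G_{b,\sigma}(y)=\langle\sigma,z(y)-\theta\xi^b\rangle-2\omega M\psi_b(y)-\frac\omega{16}.
\]
Here $V=2+2\omega M$. For all $a$, $b$ and $\sigma$, we have $G_{b,\sigma}(q^a)\leq-\omega/16$. Indeed, if $b=a$, the first two terms vanish. If $b\neq a$, the first is at most $2\omega$ and the second is at most $-2\omega$. The constant comparator $c_t=q^1$ thus selects the null action, and every other choice adds at least $\omega/16$ to the expected regret.

If round $t\leq mB$ is not late and $Z_t>\omega/8$, then
\[
\max_\sigma G_{a_t,\sigma}(p_t)\geq Z_t-2\omega M\varepsilon-\frac\omega{16}=Z_t-\frac\omega8>0,
\]
so the user does not choose the null action. Lemma \ref{lem:signs} and \eqref{eq:late} now give
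\[
\frac\omega{16}\Big(\frac{mB}8-\frac{128\,MmR}S\Big)\leq(4+4\omega M)R.
\]
Since $m\geq S$, this implies $\omega mB/128\leq4R+12\,\omega MmR/S$. One of the two terms on the right is at least $\omega mB/256$. Thus $R\geq m\sqrt{kB}/4096$ or $R\geq SB/(3072M)$, and either inequality implies the theorem. \qed

\end{document}
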